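# The Price of Infinitely Many Clusters Is a Minimum Spanning Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering with exponential families and an unrestricted number of clusters, measuring the gap between empirical and expected loss relative to a *scale* of the cluster parameters. When the scale is the sum of the norms of the parameters, we show that infinitely many clusters converge at the rate of a single one, up to a universal constant. This holds for every norm, every sample size and every distribution with a mean. We then replace the sum of norms by the length of a minimum spanning tree of the parameters, which can be arbitrarily smaller. The rate gains one term, which depends only on the norms of the centered samples. At this rate, the spanning tree is optimal: every scale that depends only on distances and is valid for all norms dominates it, up to a constant. Our results also cover mixture likelihoods. They give minimax rates for sparse mixtures with arbitrarily many components, and a dimension-free rate for principal curves.

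## 1. Introduction

Many unsupervised methods choose a list of parameter vectors, called *centers*, and charge each sample for the center that fits it best. If the list is unrestricted, the empirical loss need not converge uniformly. Honorio & Jaakkola (2014) handle such problems through *scaled uniform convergence*: with probability at least $1-\delta$,

$$(\forall\theta)\quad |\widehat{\mathcal L}_n(\theta)-\mathcal L(\theta)|\le \varepsilon_{n,\delta}\,c(\theta). \tag{1}$$

Every regularizer that dominates the scale function $c$ then has a loss guarantee. A smaller scale admits more regularizers and gives a better guarantee.

For one center, the best rate in (1) is the error of the empirical mean of the sufficient statistics. For clustering, Honorio & Jaakkola take the sum of the norms of the centers as the scale. They state a rate for sub-Gaussian statistics and $\sqrt n$ clusters of equal size, and leave finite variance unresolved. We ask: *what is the smallest scale under which infinitely many clusters converge as fast as one?*

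Most guarantees for clustering fix the number $k$ of centers. For bounded Euclidean data, the rate $k/\sqrt n$ (Biau et al., 2008) was improved to $\sqrt{k/n}$ up to logarithms (Fefferman et al., 2016; Foster & Rakhlin, 2019; see also the recent preprint arXiv:2612.45100). These improvements use worst-case complexities. Foster & Rakhlin show that a factor of order $k$ is unavoidable relative to the complexity of one center on the sample at hand. Unbounded data have been treated with higher moments (Telgarsky & Dasgupta, 2013; Bachem et al., 2017) or with a lower bound on cluster masses (Klochkov et al., 2021). In multiclass learning, a sum-of-norms constraint gives a logarithmic dependence on $k$ (Lei et al., 2015).

For mixtures, $\ell_1$ oracle inequalities assume bounded parameters and a given number of components (Städler et al., 2010; Meynet, 2013). The bounds of (Rakhlin et al., 2005) allow any number of components, but require densities bounded above and below. For principal curves, the known analyses depend on the dimension (Kégl et al., 2000; Smola et al., 2001; Biau & Fischer, 2012).

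In this paper, we show that the sum of norms gives exactly the one-center rate, which settles the finite variance case. We then show that the length of a minimum spanning tree suffices, with one additional term in the rate, and that no smaller distance-based scale does. Our upper bounds have universal constants and do not involve the number or the sizes of the clusters.

## 2. Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^p$ with dual $\|\cdot\|_*$. The letter $C$ denotes universal constants, and $\|Y\|_{L_q}=(\mathbb E|Y|^q)^{1/q}$. Maxima and positive parts of vectors are taken coordinatewise.

### 2.1. Losses

Let $t(x)\in\mathbb R^p$ be the sufficient statistics of an exponential family. Let $A$ be its log-partition function, assumed finite near the origin. A hypothesis $\theta=(\theta^{(1)},\theta^{(2)},\dots)$ is a finite or infinite list of points at which $A$ is finite. The *clustering loss* and the *mixture loss* are

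$$\ell(x|\theta)=\inf_j\big[A(\theta^{(j)})-\langle t(x),\theta^{(j)}\rangle\big],\qquad \ell(x|\theta,w)=-\log\sum_j w_j\,e^{\langle t(x),\theta^{(j)}\rangle-A(\theta^{(j)})},$$

where the weights $w_j>0$ sum to one and are otherwise arbitrary.

Given i.i.d. samples $x^{(1)},\dots,x^{(n)}$, let $\widehat{\mathcal L}_n$ and $\mathcal L$ be the empirical and expected loss. Our only standing assumption on the data is that $T=\mathbb E[t(x)]$ exists.

### 2.2. Scale Functions

Let $\operatorname{mst}$ denote the length of a minimum spanning tree under $\|\cdot\|$. We consider

$$c_{\rm star}(\theta)=\sum_j\|\theta^{(j)}\|,\qquad c_{\rm tree}(\theta)=\operatorname{mst}(0,\theta^{(1)},\dots,\theta^{(k)}).$$

For an infinite list, $c_{\rm tree}$ is the limit inferior as $k\to\infty$. We only consider hypotheses of finite scale.

The first scale is the length of the star joining each center to the origin. Thus $\sup_j\|\theta^{(j)}\|\le c_{\rm tree}(\theta)\le c_{\rm star}(\theta)$. For centers that are dense on a nontrivial curve of finite length, $c_{\rm tree}$ is finite and $c_{\rm star}$ is infinite.

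### 2.3. Rates

Let $V_n(c)$ be the smallest number such that $|\widehat{\mathcal L}_n-\mathcal L|\le V_n(c)\,c(\theta)$ for both losses and all $\theta,w$. Then (1) holds when $\varepsilon_{n,\delta}$ is a $(1-\delta)$-quantile of $V_n(c)$.

Let $z_i=t(x^{(i)})-T$ and $\tau_i=\|z_i\|_*$. Sort the latter as $\tau_{(1)}\ge\dots\ge\tau_{(n)}$, and define

$$\rho_n=\Big\|\frac1n\sum_i z_i\Big\|_*,\qquad \omega_n=\frac1n\sum_i\frac{\tau_{(i)}}{\sqrt i}.$$

The quantity $\rho_n$ is the exact rate for a single center. Hence $\rho_n\le V_n(c_{\rm star})\le V_n(c_{\rm tree})$.

## 3. Theoretical Results

### 3.1. The Sum of Norms

First, we show that additional clusters cost nothing under the star scale. All proofs are in Appendix A.

**Theorem 1 (Star scale).** *For every $q\ge1$,*

$$\|\rho_n\|_{L_q}\le\|V_n(c_{\rm star})\|_{L_q}\le C\|\rho_n\|_{L_q}.$$

The theorem holds for each distribution separately. Every moment bound for the empirical mean therefore transfers to infinitely many clusters.

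### 3.2. The Minimum Spanning Tree

Next, we show that a center need only pay for its edge in a spanning tree.

**Theorem 2 (Tree scale).** *For every $q\ge1$,*

$$\|V_n(c_{\rm tree})\|_{L_q}\le C\|\rho_n+\omega_n\|_{L_q}.$$

For $q\ge4$, the additional term satisfies $\|\omega_n\|_{L_q}\le C\|\tau_1\|_{L_q}/\sqrt n$ (Appendix C). If $t(x)$ is Gaussian, this bound equals $C\|\rho_n\|_{L_q}$ for every norm.

The proof rests on a contraction inequality for paths. For bounded $U\subset\mathbb R^n$, let $\mathfrak R(U)=\mathbb E\sup_{u\in U}\langle\epsilon,u\rangle$, where $\epsilon$ is a vector of independent uniform signs.

**Lemma 1 (Path contraction).** *Let $S\subset\mathbb R^n$ be bounded and convex, with $0\in S$. Let $\mathcal M(S)$ consist of all vectors $\max(v_0,\dots,v_k)$ such that $v_0=0$ and $v_j-v_{j-1}\in a_jS$, for some $k$ and some $a_j\ge0$ with $\sum_ja_j\le1$. Then*

$$\mathfrak R(\mathcal M(S))\le\mathfrak R(S).$$

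The constant is one, although the number of steps and their lengths are chosen inside the supremum.

### 3.3. Minimality

We now show that the spanning tree is necessary for every pattern of distances.

**Theorem 3 (Minimality).** *Let $d$ be a metric on $\{0,\dots,k\}$ with $k\ge1$, and let $\gamma>0$. Consider the $k$-means loss, given by $t(x)=x$ and $A(\nu)=\|\nu\|_2^2/2$. There exist a dimension $p$, a norm and a finitely supported distribution such that, for all large $n$, the following holds with probability at least $1-\gamma$.*

*Some list $\theta=(\theta^{(0)},\dots,\theta^{(k)})$ with $\theta^{(0)}=0$ and $\|\theta^{(j)}-\theta^{(j')}\|=d(j,j')$ for all $j,j'$ satisfies*

$$\mathcal L(\theta)-\widehat{\mathcal L}_n(\theta)\ge\tfrac1{24}\,\mathbb E[\rho_n+\omega_n]\;c_{\rm tree}(\theta).$$

*If $d$ is the path metric of a weighted tree on $\{0,\dots,k\}$, the norm can be taken to be $\ell_1$.*

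Fix $\delta\in(0,1)$. Suppose that a scale $c$ depends only on the distances among the origin and the centers. Suppose also that it satisfies (1) with rate $\kappa\,\mathbb E[\rho_n+\omega_n]$ for all norms and distributions. Theorem 3 forces $c\ge c_{\rm tree}/(24\kappa)$ on finite lists of distinct centers that include the origin. By Theorem 2 and Markov's inequality, $c_{\rm tree}$ is such a scale. It is therefore the smallest one, up to a constant.

### 3.4. Loss Consistency

Finally, the argument of (Honorio & Jaakkola, 2014, Theorem 1) turns these bounds into guarantees for regularized minimizers.

**Corollary 1 (Loss consistency).** *Let $\mathcal R\ge c$ and $\alpha\ge1$. Let $\widehat\theta$ minimize $\widehat{\mathcal L}_n+\alpha\varepsilon\mathcal R$ up to an additive error $\xi$. On the event $V_n(c)\le\varepsilon$, every $\theta$ satisfies*

$$\mathcal L(\widehat\theta)+(\alpha-1)\varepsilon\mathcal R(\widehat\theta)\le\mathcal L(\theta)+\varepsilon\big(\alpha\mathcal R(\theta)+c(\theta)\big)+\xi.$$

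For the mixture loss, the weights are part of the hypothesis and need no penalty. The total variation regularizer $\|\theta^{(1)}\|+\sum_j\|\theta^{(j+1)}-\theta^{(j)}\|$ dominates $c_{\rm tree}$, so it can be used without a sum-of-norms term.

## 4. Examples

### 4.1. Sparse Mixtures

Consider mixtures of the Gaussians $N(\theta^{(j)},I_p)$, and use the $\ell_1$-norm. Let $\mathcal P_L$ be the class of such mixtures with centers in $[-1,1]^p$ and $c_{\rm tree}(\theta)\le L$. The number of components and the weights are unrestricted.

**Claim i (Minimax rate for mixtures).** *Let $\lambda=C\sqrt{\log(2p/\delta)/n}$. Let $\widehat P$ minimize the empirical mixture loss plus $\lambda c_{\rm tree}$ up to an error $\xi$. For every $L$ and every data distribution $P\in\mathcal P_L$, with probability at least $1-\delta$,*

$$KL(P\,\|\,\widehat P)\le2\lambda L+\xi.$$

*Conversely, let $p\ge C$ and $1\le L\sqrt{n/\log p}\le\min(\sqrt p,\,n/\log p)$. For every density estimator $\widehat P$, some $P\in\mathcal P_L$ has $KL(P\|\widehat P)\ge C^{-1}L\sqrt{\log p/n}$ with probability at least $1/2$.*

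The lower bound uses only single Gaussians. In this regime, learning an infinite mixture along a tree of length $L$ is thus no harder than learning one component of norm at most $L$. The estimator does not need to know $L$.

### 4.2. Principal Curves

For a curve $\Gamma$, let $D(\Gamma)=\mathbb E[\operatorname{dist}(x,\Gamma)^2]$ with the Euclidean distance, and let $\widehat D_n$ be its empirical version.

**Claim ii (Principal curves).** *If $\|x\|_2\le1$, then in every dimension,*

$$\mathbb E\sup_\Gamma\frac{|\widehat D_n(\Gamma)-D(\Gamma)|}{1+\operatorname{length}(\Gamma)}\le\frac C{\sqrt n},$$

*where the supremum is over rectifiable curves in the unit ball.*

For curves of bounded length, this gives excess risk of order $n^{-1/2}$. The bound of (Kégl et al., 2000) has order $n^{-1/3}$ and a dimension-dependent constant.

### 4.3. Rates and Comparison

Table 1 specializes our theorems to the $\ell_1$-norm. For a norm with $\|\cdot\|_1\le\kappa\|\cdot\|$, the same rates hold after multiplication by $\kappa$.

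*Table 1.* Rates $\varepsilon_{n,\delta}$ up to constants, when each coordinate of $t(x)$ has sub-Gaussian parameter, or variance, at most one. The first two rows are stated in (Honorio & Jaakkola, 2014). The others are derived in Appendix C.

| Scale | Clusters | Sub-Gaussian | Finite variance |
|---|---|---|---|
| Norm | one | $\sqrt{\log(2p/\delta)/n}$ | $\sqrt{p/(n\delta)}$ |
| Star | $\sqrt n$, equal sizes | $\sqrt{\log(np)\log(1/\delta)/n}$ | none |
| Star (Theorem 1) | unrestricted | $\sqrt{\log(2p/\delta)/n}$ | $\sqrt{p/(n\delta)}$ |
| Tree (Theorem 2) | unrestricted | $\sqrt{\log(2p/\delta)/n}$ | $\sqrt{p\log(en)/(n\delta)}$ |

## 5. Concluding Remarks

Two questions remain open. We do not know whether $\omega_n$ can be removed from Theorem 2. Also, Theorem 3 concerns scales that are valid for all norms, and a particular norm can admit smaller ones. For bounded Euclidean data and many well-separated centers, the $\sqrt k$-type bounds cited above are better than ours. Finding the smallest scale for a given norm is a natural next step.

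## References

Bachem, O., Lucic, M., Hassani, S., and Krause, A. Uniform deviation bounds for k-means clustering. *ICML*, 2017.

Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

Bednorz, W. and Latała, R. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 2014.

Biau, G. and Fischer, A. Parameter selection for principal curves. *IEEE Transactions on Information Theory*, 2012.

Biau, G., Devroye, L., and Lugosi, G. On the performance of clustering in Hilbert spaces. *IEEE Transactions on Information Theory*, 2008.

Chu, Y. and Raginsky, M. A chain rule for the expected suprema of Bernoulli processes. *ArXiv*, 2023.

Dilworth, S. and Montgomery-Smith, S. The distribution of vector-valued Rademacher series. *Annals of Probability*, 1993.

Fefferman, C., Mitter, S., and Narayanan, H. Testing the manifold hypothesis. *Journal of the AMS*, 2016.

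Foster, D. and Rakhlin, A. $\ell_\infty$ vector contraction for Rademacher complexity. *ArXiv*, 2019.

Goemans, M. and Williamson, D. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 1995.

Honorio, J. and Jaakkola, T. A unified framework for consistency of regularized loss minimizers. *ICML*, 2014.

Kégl, B., Krzyżak, A., Linder, T., and Zeger, K. Learning and design of principal curves. *IEEE TPAMI*, 2000.

Klochkov, Y., Kroshnin, A., and Zhivotovskiy, N. Robust k-means clustering for distributions with two moments. *Annals of Statistics*, 2021.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lei, Y., Dogan, Ü., Binder, A., and Kloft, M. Multi-class SVMs: From tighter data-dependent generalization bounds to novel algorithms. *NIPS*, 2015.

Lindley, D. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 1952.

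Maurer, A. A chain rule for the expected suprema of Gaussian processes. *Theoretical Computer Science*, 2016.

Meynet, C. An $\ell_1$-oracle inequality for the lasso in finite mixture Gaussian regression models. *ESAIM: Probability and Statistics*, 2013.

*Optimal rates for learning k-means*. Preprint, arXiv:2612.45100.

Rakhlin, A., Panchenko, D., and Mukherjee, S. Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 2005.

Raskutti, G., Wainwright, M., and Yu, B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 2011.

Smola, A., Mika, S., Schölkopf, B., and Williamson, R. Regularized principal manifolds. *JMLR*, 2001.

Städler, N., Bühlmann, P., and van de Geer, S. $\ell_1$-penalization for mixture regression models. *Test*, 2010.

Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

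Telgarsky, M. and Dasgupta, S. Moment-based uniform deviation bounds for k-means and friends. *NIPS*, 2013.

## A. Detailed Proofs

Let $\mathfrak G(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$ for a standard Gaussian vector $g$. Recall that $\mathfrak R(U)\le\sqrt{\pi/2}\,\mathfrak G(U)$. We use the following published results for bounded $U\subset\mathbb R^n$.

- **(F1)** $\mathfrak R(\{u_+:u\in U\})\le\mathfrak R(U)$. Also, $\|\langle\epsilon,u\rangle\|_{L_q}\le\|\langle\epsilon,v\rangle\|_{L_q}$ if $|u|\le|v|$ coordinatewise (Ledoux & Talagrand, 1991, Chapter 4).
- **(F2)** For $q\ge1$, $\|\sup_U|\langle\epsilon,u\rangle|\|_{L_q}\le C\,\mathbb E\sup_U|\langle\epsilon,u\rangle|+C\sup_U\|\langle\epsilon,u\rangle\|_{L_q}$ (Dilworth & Montgomery-Smith, 1993).
- **(F3)** There are sets $U_1,U_2$ with $U\subset U_1+U_2$, $\sup_{U_1}\|u\|_1\le C\mathfrak R(U)$ and $\mathfrak G(U_2)\le C\mathfrak R(U)$ (Bednorz & Latała, 2014).
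- **(F4)** Up to universal factors, $\mathfrak G(U)$ equals $\inf\sup_{u\in U}\sum_{r\ge0}2^{r/2}\operatorname{dist}(u,U_r)$. The distance is Euclidean, and the infimum is over $U_r\subset U$ with $|U_0|=1$ and $|U_r|\le2^{2^r}$ (Talagrand, 2014, Chapter 2).

### A.1. Reduction to Rademacher Averages

For either scale $c$, let $\mathcal F_c$ consist of the functions

$$f(z)=\max_{j\le k}\,(\langle z,\nu_j\rangle-b_j),\qquad k<\infty,\quad c(\nu_1,\dots,\nu_k)\le1,\quad\min_jb_j=0.$$

The offsets $b_j$ are otherwise arbitrary. Define

$$U_c=\{(f(z_i))_{i\le n}:f\in\mathcal F_c\},\qquad\mathcal T=\{(\langle z_i,\nu\rangle)_{i\le n}:\|\nu\|\le1\}.$$

Rademacher averages of these sets are conditional on the sample.

**Lemma 2.** *We have $\|\mathfrak R(\mathcal T)\|_{L_q}\le2n\|\rho_n\|_{L_q}$ and*

$$\|V_n(c)\|_{L_q}\le\frac Cn\|\mathfrak R(U_c)\|_{L_q}+C\|\rho_n\|_{L_q}.$$

*Proof.* Let $W=\sup_{f\in\mathcal F_c}|\frac1n\sum_if(z_i)-\mathbb Ef(z_1)|$. We first show that $V_n(c)\le W$.

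For a finite list, the negative clustering loss is a maximum of affine functions of $z=t(x)-T$, with slopes $\theta^{(j)}$. After adding a constant and dividing by $c(\theta)$, it belongs to $\mathcal F_c$. Its deviation is therefore at most $Wc(\theta)$. If $c(\theta)=0$, the loss is constant.

For the mixture loss, use $\log\sum_je^{a_j}=\mathbb E\max_j(a_j+G_j)$, where the $G_j$ are independent centered Gumbel variables. This writes the negative loss as an average of maxima with the same slopes, so the same bound holds.

For an infinite list, let $h_k(z)$ be the negative loss computed from the first $k$ terms. The centers are bounded, and the convex function $A$ is bounded below on bounded sets. Thus $h_k$ converges pointwise to the negative loss, which is finite. Since $|h_k(z)-h_k(0)|\le c(\theta)\|z\|_*$, dominated convergence completes the proof that $V_n(c)\le W$.

Standard symmetrization gives

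$$\|W\|_{L_q}\le\frac2n\Big\|\sup_{u\in U_c}|\langle\epsilon,u\rangle|\Big\|_{L_q},\qquad\Big\|\,\big\|\textstyle\sum_i\epsilon_iz_i\big\|_*\Big\|_{L_q}\le2n\|\rho_n\|_{L_q}. \tag{2}$$

The second inequality and Jensen's inequality prove the first assertion.

Now condition on the sample and apply (F2). Since $0\in U_c$, its first term is at most $C\mathfrak R(U_c)$. For its second term, fix $f\in\mathcal F_c$. Let $\Delta_e$ be the edge vectors of a minimum spanning tree of $0,\nu_1,\dots,\nu_k$. Then $\sum_e\|\Delta_e\|\le1$ and

$$|f(z)|\le\max_j|\langle z,\nu_j\rangle|\le\sum_e|\langle z,\Delta_e\rangle|.$$

By (F1) and the triangle inequality, the conditional $L_q$-norm of $\sum_i\epsilon_if(z_i)$ is at most that of $\|\sum_i\epsilon_iz_i\|_*$. Taking the $L_q$-norm over the sample and using (2) finishes the proof. □

### A.2. Proof of Theorem 1

We need two auxiliary lemmas. For $\beta\in\mathbb R$, let $\psi_\beta(y)=(y-\beta)_+-(-\beta)_+$, applied coordinatewise. This map is 1-Lipschitz, and each coordinate of $\psi_\beta(y)$ lies between $0$ and the corresponding coordinate of $y$.

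**Lemma 3.** *For $y\in\mathbb R^n$ and $\eta\in(0,1]$, the curve $\{\psi_\beta(y):\beta\in\mathbb R\}$ contains an $\eta\|y\|_2$-net of at most $1+\eta^{-2}$ points.*

*Proof.* Assume $y\neq0$. The curve runs continuously from $y$ to $0$, and every coordinate is monotone. The squared distances between successive points on it therefore sum to at most $\|y\|_2^2$. Start at $y$, and select a new point whenever the distance to the last one reaches $\eta\|y\|_2$. This happens at most $\eta^{-2}$ times. □

The next lemma is a variant of the chain rules of (Maurer, 2016; Chu & Raginsky, 2023). The latter work also uses (F3) to pass from Gaussian to Rademacher averages.

**Lemma 4.** *Let $\mathcal Y$ be a bounded Euclidean set, and let $F:\mathcal Y\times\mathcal B\to\mathbb R^n$ be 1-Lipschitz in its first argument, with $\|F\|_2\le\kappa\sigma$. Suppose that for all $y$ and $\eta\in(0,1]$, the set $F(y,\mathcal B)$ is covered by at most $e^{\kappa/\eta}$ balls of radius $\kappa\eta\sigma$. Then*

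$$\mathfrak G(F(\mathcal Y,\mathcal B))\le C_\kappa(\mathfrak G(\mathcal Y)+\sigma),$$

*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Take nearly optimal sets $\mathcal Y_r$ in (F4). For each $y\in\mathcal Y_r$, cover $F(y,\mathcal B)$ with $\eta=2^{-r}$. Doubling the radius lets us place the centers of the balls in that set. Let $N_r$ collect these centers. Then $|N_r|\le e^{(\kappa+1)2^r}$ and

$$\operatorname{dist}(F(y,\beta),N_r)\le\operatorname{dist}(y,\mathcal Y_r)+2\kappa\sigma2^{-r}$$

for all $y,\beta$. Shift the index $r$ by a constant depending on $\kappa$ to meet the cardinality requirement of (F4). Use a single point at the initial levels, at a cost of at most $C_\kappa\sigma$. Summing over $r$ and applying (F4) proves the lemma. □

*Proof of Theorem 1.* The lower bound was noted in Section 2.3. Fix the sample and let $R=\mathfrak R(\mathcal T)$. By Lemma 2, it suffices to show that $\mathfrak R(U_{c_{\rm star}})\le CR$.

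*Step 1: Gaussian averages.* Apply (F3) to $2\mathcal T$, and let $S$ be the symmetric convex hull of $U_2$. Since $0\in\mathcal T$, the set $U_2$ contains a point of Euclidean norm at most $CR$. Hence $\mathfrak G(S)\le CR$, and so $\sigma:=\sup_{s\in S}\|s\|_2\le CR$.

Given $f\in\mathcal F_{c_{\rm star}}$, choose $a_j>0$ with $a_j\ge\|\nu_j\|/2$ and $\sum_ja_j\le1$. Write $(\langle z_i,\nu_j\rangle)_i=r_j+s_j$, where $\|r_j\|_1\le Ca_jR$ and $s_j\in a_jS$. The vector $(f(z_i))_i$ is within $\ell_1$-distance $CR$ of

$$\max_j\,(s_j-b_j). \tag{3}$$

It remains to bound the Gaussian average of all vectors of the form (3) by $CR$.

*Step 2: centers of equal size.* Let $S^\flat=\{(s-\beta)_+:s\in S,\ \beta\ge0\}$. Lemmas 3 and 4 give $\mathfrak G(S^\flat)\le CR$.

Let $\mathcal Y_{m,k}$ consist of the vectors (3) with $k$ terms, all $s_j\in2^{-m}S$, and $\min_jb_j=0$. Set $\mathcal Y_{m,0}=\{0\}$. If $b_{j_0}=0$, then

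$$\max_j\,(s_j-b_j)=s_{j_0}+\max_j\,(s_j-s_{j_0}-b_j)_+ .$$

Each positive part belongs to $2^{1-m}S^\flat$. By the Sudakov–Fernique inequality, the Gaussian average of a coordinatewise maximum of sets is at most the sum of their Gaussian averages. Therefore

$$\mathfrak G(\mathcal Y_{m,k})\le Ck2^{-m}R. \tag{4}$$

Every $Y\in\mathcal Y_{m,k}$ satisfies $|Y|\le\max_j|s_j|$. For $k\le2^{m+1}$, this gives

$$\|Y\|_2^2\le2\sigma^22^{-m}. \tag{5}$$

*Step 3: all sizes.* In (3), put index $j$ in group $m\ge0$ if $2^{-m-1}<a_j\le2^{-m}$. The group sizes satisfy $\sum_mk_m2^{-m}\le2$. For some finite $M$, the vector (3) equals

$$F(Y,\beta)=\max_{0\le m\le M}(Y_m-\beta_m),\qquad Y_m\in\mathcal Y_{m,k_m},\quad\min_m\beta_m=0.$$

Here $\beta_m$ is the least offset in group $m$. For an empty group, it is chosen large enough not to affect the maximum. Our bounds will not depend on $M$, so by monotone convergence we may fix $M$.

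Let $\mathcal Y\subset\mathbb R^{n(M+1)}$ be the set of these tuples $Y$, over all admissible group sizes. By Gaussian concentration and (5),

$$\mathbb E\max_{k\le2^{m+1}}\Big(\sup_{y\in\mathcal Y_{m,k}}\langle g,y\rangle-\mathfrak G(\mathcal Y_{m,k})\Big)\le C\sigma2^{-m/2}\sqrt{m+1}.$$

Summing over $m$ and using (4) gives $\mathfrak G(\mathcal Y)\le CR+C\sigma\le CR$.

*Step 4: offsets between groups.* The map $F$ is 1-Lipschitz in $Y$. To verify the other conditions of Lemma 4, fix $Y$ and define

$$u_m=\max_{m'\ge m}(Y_{m'}-\beta_{m'})+\min_{m'\ge m}\beta_{m'}.$$

Then $u_0=F(Y,\beta)$ and $u_M=Y_M$. Since $|u_m|\le\max_{m'\ge m}|Y_{m'}|$, inequality (5) gives $\|u_m\|_2\le2\sigma2^{-m/2}$. Moreover,

$$u_m=Y_m+\psi_{\beta'}(u_{m+1}-Y_m),\qquad\beta'=\min_{m'>m}\beta_{m'}-\beta_m.$$

Fix $\eta\in(0,1]$ and let $m_0=\min(M,\lceil2\log_2(1/\eta)\rceil)$. The possible values of $u_{m_0}$ are within $2\sigma\eta$ of one point, namely $0$ if $m_0<M$ and $Y_M$ otherwise.

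Proceed downward from $m_0$. For each net point $\tilde u$ at level $m+1$, apply Lemma 3 to the curve $\beta'\mapsto Y_m+\psi_{\beta'}(\tilde u-Y_m)$. The new points lie coordinatewise between $Y_m$ and $\tilde u$, so by induction their norms are at most $2\sigma2^{-m/2}$. This step multiplies the size of the net by at most $1+\eta^{-2}$. It adds at most $\eta\|\tilde u-Y_m\|_2\le3\sigma\eta2^{-m/2}$ to the error.

The final net has radius at most $C\sigma\eta$ and size at most $(1+\eta^{-2})^{m_0}\le e^{C/\eta}$. Lemma 4 now bounds the Gaussian average of the vectors (3) by $C(\mathfrak G(\mathcal Y)+\sigma)\le CR$. □

### A.3. Proof of Lemma 1

We combine the recursion of (Lindley, 1952) with layer-by-layer contraction, as used for neural networks (Bartlett & Mendelson, 2002). Subdividing the path into equal steps removes the choice of step lengths.

*Proof.* Traverse the segment from $v_{j-1}$ to $v_j$ in time $a_j$, and stay at $v_k$ for any remaining time. This defines a piecewise linear path $\varphi:[0,1]\to\mathbb R^n$ with velocity in $S$ and $\max_s\varphi(s)=\max_jv_j$.

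Fix an integer $N$. By convexity, each increment $d_l=\varphi(l/N)-\varphi((l-1)/N)$ belongs to $S/N$. We have

$$\max_{0\le l\le N}\varphi(l/N)=\big(d_1+(d_2+\dots+(d_N)_+\cdots)_+\big)_+ .$$

This vector belongs to $H_N$, where $H_0=\{0\}$ and $H_l=(S/N+H_{l-1})_+$. These sets do not depend on the path. By (F1),

$$\mathfrak R(H_l)\le\mathfrak R(S)/N+\mathfrak R(H_{l-1}),$$

and hence $\mathfrak R(H_N)\le\mathfrak R(S)$.

Sampling the path changes each coordinate of its maximum by at most $\sup_{s\in S}\|s\|_\infty/N$. Thus $\mathfrak R(\mathcal M(S))\le\mathfrak R(S)+n\sup_{s\in S}\|s\|_\infty/N$. Let $N\to\infty$. □

### A.4. Proof of Theorem 2

*Proof.* Fix the sample. By Lemma 2, it suffices to show that

$$\mathfrak R(U_{c_{\rm tree}})\le3\mathfrak R(\mathcal T)+8n\omega_n. \tag{6}$$

Round each nonzero $\tau_i$ up to an integer power of two, denoted $\bar\tau_i$. Set $\bar\tau_i=0$ if $\tau_i=0$. Let $\mathcal O$ be the convex set of vectors $u$ such that $|u_i|\le\bar\tau_i$, and $u_i=u_{i'}$ whenever $\bar\tau_i=\bar\tau_{i'}$.

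Let $n_l=|\{i:\bar\tau_i=2^l\}|$ and $N(s)=|\{i:\tau_i>s\}|$. Since $N(s)\ge n_l$ on $[2^{l-2},2^{l-1}]$,

$$\mathfrak R(\mathcal O)\le\sum_l2^l\sqrt{n_l}\le4\int_0^\infty\!\sqrt{N(s)}\,ds=4\sum_i\tau_{(i)}(\sqrt i-\sqrt{i-1})\le4n\omega_n .$$

Take $f\in\mathcal F_{c_{\rm tree}}$ and an index $j_0$ with $b_{j_0}=0$. We replace the offsets by their Lipschitz envelopes

$$b^\tau(\nu)=\min_j\,(b_j+\tau\|\nu-\nu_j\|).$$

The function $b^\tau$ is $\tau$-Lipschitz, with $b^\tau(\nu_j)\le b_j$ and $b^\tau(\nu_{j_0})=0$. If $\|z\|_*\le\tau$, then for every $\nu$,

$$\langle z,\nu\rangle-b^\tau(\nu)=\max_j\big(\langle z,\nu\rangle-\tau\|\nu-\nu_j\|-b_j\big)\le f(z).$$

Define $v(\nu)\in\mathbb R^n$ by $v(\nu)_i=\langle z_i,\nu-\nu_{j_0}\rangle-b^{\bar\tau_i}(\nu)$. The preceding facts give

$$f(z_i)=\langle z_i,\nu_{j_0}\rangle+\max_{\nu\in\{0,\nu_1,\dots,\nu_k\}}v(\nu)_i .$$

They also give $v(\nu_{j_0})=0$ and $v(\nu)-v(\nu')\in\|\nu-\nu'\|(\mathcal T+\mathcal O)$.

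A depth-first walk on a minimum spanning tree, started at $\nu_{j_0}$, visits every vertex and has length at most two. Since $\|\nu_{j_0}\|\le1$, it follows that

$$U_{c_{\rm tree}}\subset\mathcal T+2\mathcal M(\mathcal T+\mathcal O).$$

Lemma 1 gives (6). □

### A.5. Proof of Theorem 3

We use the moat decomposition of a spanning tree (Goemans & Williamson, 1995). Each moat receives its own block of data, as each class does in the example of (Foster & Rakhlin, 2019).

*Proof. Step 1: moats.* For $r>0$, let $\Pi_r$ be the set of connected components of the graph that joins $j,j'$ when $d(j,j')\le r$. For a set $K\not\ni0$, let $y_K$ be the Lebesgue measure of $\{r:K\in\Pi_r\}$. Let $\mathcal K=\{K:y_K>0\}$ and $m=|\mathcal K|$. By Kruskal's algorithm,

$$\sum_Ky_K=\int_0^\infty(|\Pi_r|-1)\,dr=\operatorname{mst}(d).$$

For each $r$, at most two components contain exactly one of $j,j'$, and none does when $r\ge d(j,j')$. Hence

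$$\sum_{K:\ |K\cap\{j,j'\}|=1}y_K\le2d(j,j'). \tag{7}$$

*Step 2: the model.* Let $N$ be a large integer. On $\mathbb R^{\mathcal K\times[N]}\times\mathbb R^{k+1}$, use the norm $\|(u,v)\|=\max(\|u\|_1,\|v\|_\infty)$. Its dual is $\|u\|_\infty+\|v\|_1$.

To draw a sample, choose $\mathbf K\in\mathcal K$ and $s\in\{-1,1\}^N$ uniformly and independently. Put $Bs$ in block $\mathbf K$ and zeros elsewhere, where $B>0$ is fixed below. Thus $T=0$ and $\tau_i=B$.

For any indices $l_K\in[N]$, define

$$\theta^{(j)}=\Big(\tfrac12\sum_{K\ni j}y_K\,e_{K,l_K}\,,\ \ d(j,\cdot)-d(0,\cdot)\Big).$$

Then $\theta^{(0)}=0$. The second components are at $\ell_\infty$-distance exactly $d(j,j')$. By (7), the first components are at $\ell_1$-distance at most $d(j,j')$. The list therefore has the required distances.

The Euclidean norms $\|\theta^{(j)}\|_2$ do not depend on the indices $l_K$. Choose $B$ so large that, for every $K$,

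$$h_K:=\tfrac12By_K-\tfrac12\min_{j\in K}\|\theta^{(j)}\|_2^2\ge\tfrac14By_K.$$

On block $K$, the negative loss equals $h_K$ if $s_{l_K}=1$. Otherwise it equals $0$, attained at the origin. Consequently

$$\mathcal L(\theta)-\widehat{\mathcal L}_n(\theta)=\tfrac12\sum_Kh_K(D_K+S_{K,l_K}), \tag{8}$$

where $D_K$ is the empirical mean of $1[\mathbf K=K]-1/m$, and $S_{K,l}$ is that of $1[\mathbf K=K]s_l$.

*Step 3: the deviation.* Choose $l_K$ to maximize $S_{K,l}$, and put $a_n=\sqrt{\log N/(nm)}$. As $n\to\infty$, the variables $\sqrt{nm}\,S_{K,l}$ converge jointly to independent standard Gaussians. The maximum of $N$ such Gaussians exceeds $1.2\sqrt{\log N}$ with probability tending to one as $N\to\infty$. By Chebyshev's inequality,

$$\mathbb P\big[\max_K|D_K|>0.2a_n\big]\le25m/\log N.$$

Fix $N$ sufficiently large, with $\log N\ge4m$. For all large $n$, with probability at least $1-\gamma$, we have $D_K+S_{K,l_K}\ge a_n$ for every $K$. On this event, (8) is at least $Ba_n\operatorname{mst}(d)/8$.

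*Step 4: the rate.* We have $\rho_n=B\max_{K,l}|S_{K,l}|$. Bounded second moments give convergence of expectations in the central limit theorem, so

$$\lim_n\sqrt{nm}\,\mathbb E[\rho_n]/B\le\sqrt{2\log(2mN)}<2\sqrt{\log N}.$$

Also, $\omega_n\le2B/\sqrt n\le Ba_n$. Thus $\mathbb E[\rho_n+\omega_n]\le3Ba_n$ for large $n$, which gives the constant $1/24$.

For a tree metric, root the tree at $0$. Let $\mathcal K$ consist of the subtrees below the edges, and let $y_K$ be the edge lengths. The centers $\sum_{K\ni j}y_Ke_{K,l_K}$ realize $d$ in $\ell_1$ without a second component. The rest of the argument is the same, with $By_K$ in place of $By_K/2$ in $h_K$. □

### A.6. Proof of Corollary 1

*Proof.* On the stated event, $\mathcal L(\widehat\theta)\le\widehat{\mathcal L}_n(\widehat\theta)+\varepsilon\mathcal R(\widehat\theta)$. By approximate optimality,

$$\mathcal L(\widehat\theta)+(\alpha-1)\varepsilon\mathcal R(\widehat\theta)\le\widehat{\mathcal L}_n(\theta)+\alpha\varepsilon\mathcal R(\theta)+\xi.$$

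Finally, $\widehat{\mathcal L}_n(\theta)\le\mathcal L(\theta)+\varepsilon c(\theta)$. □

### A.7. Proof of Claim i

*Proof.* Each coordinate of $x$ is a standard Gaussian plus an independent variable in $[-1,1]$. After centering, it is sub-Gaussian with parameter $\sqrt2$. By Appendix C, $V_n(c_{\rm tree})\le\lambda$ with probability at least $1-\delta$. The excess mixture loss is the Kullback–Leibler divergence, so Corollary 1 with $\alpha=1$ gives the upper bound.

The lower bound is the usual sparse packing argument (Raskutti et al., 2011). Let $s=\lfloor L\sqrt{n/\log p}\rfloor$ and $a=\frac18\sqrt{\log p/n}$. Form $s$ blocks of $Q=\lfloor p/s\rfloor$ coordinates. Consider vectors with one entry equal to $a$ in each block and zeros elsewhere. The corresponding Gaussians belong to $\mathcal P_L$.

A greedy selection gives at least $Q^s/(2^sQ^{s/2})\ge p^{s/8}$ such vectors that pairwise differ in at least $s/2$ blocks. Their squared distances lie in $[sa^2,2sa^2]$. The divergences between their $n$-sample laws are at most $nsa^2=s\log p/64$. By Fano's inequality, every test errs with probability at least $1/2$ under one of these laws.

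Since $sa^2\le1$, the pairwise squared Hellinger distances between the Gaussians are at least $sa^2/C$. Apply the preceding conclusion to the test that selects the Gaussian nearest to $\widehat P$ in Hellinger distance. Whenever it errs, the squared Hellinger error of $\widehat P$ is at least $sa^2/C$. The same bound then holds for $KL(P\|\widehat P)$, and $sa^2\ge L\sqrt{\log p/n}/128$. □

### A.8. Proof of Claim ii

*Proof.* Let $\theta$ be a dense sequence on $\Gamma$. For the $k$-means loss, $\operatorname{dist}(x,\Gamma)^2=\|x\|_2^2+2\ell(x|\theta)$. Join finitely many centers in their order along $\Gamma$, and join one of them to the origin. This shows that $c_{\rm tree}(\theta)\le1+\operatorname{length}(\Gamma)$.

In the Euclidean norm, $\mathbb E[\rho_n]\le1/\sqrt n$ and $\omega_n\le4/\sqrt n$. The empirical mean of $\|x\|_2^2$ has expected deviation at most $1/\sqrt n$. Theorem 2 with $q=1$ completes the proof. □

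## B. Discussion on Partitions

Claim vi of (Honorio & Jaakkola, 2014) assumes that the empirical mean of $1[x\in E]\,t(x)$ is close to its expectation for every cell $E$ of every partition. For a nonatomic distribution, this cannot hold at a vanishing rate unless $t(x)=0$ almost surely. To see this, take $E$ to be the sample points at which a chosen coordinate of $t$ has a chosen sign.

The log-partition terms also fluctuate, because the empirical mass of a cluster differs from its expected mass. Our proofs use no condition on partitions. They account for these terms through the arbitrary offsets $b_j$.

## C. Specific Rates

Hölder's inequality with exponents $(4,4/3)$ and $(2,2)$ gives

$$\omega_n\le\frac C{\sqrt n}\Big(\frac1n\sum_i\tau_i^4\Big)^{1/4},\qquad\omega_n\le\sqrt{\frac{\log(en)}n}\,\Big(\frac1n\sum_i\tau_i^2\Big)^{1/2}.$$

The first inequality implies $\|\omega_n\|_{L_q}\le C\|\tau_1\|_{L_q}/\sqrt n$ for $q\ge4$. Now let the norm be $\ell_1$.

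**Sub-Gaussian coordinates.** If each coordinate of $z_1$ is sub-Gaussian with parameter $\sigma$, a union bound gives

$$\sqrt n\,\|\rho_n\|_{L_q}+\|\tau_1\|_{L_q}\le C\sigma\sqrt{\log(2p)+q}.$$

Apply Theorem 2 and Markov's inequality with $q=4+\log(1/\delta)$. Both scales satisfy (1) with $\varepsilon_{n,\delta}=C\sigma\sqrt{\log(2p/\delta)/n}$.

**Finite variance.** If each coordinate has variance at most $\sigma^2$, then $\mathbb E[\rho_n^2]\le\sigma^2p/n$ and $\mathbb E[\tau_1^2]\le\sigma^2p$. Apply Theorems 1 and 2 with $q=2$, followed by Markov's inequality. The rate is $C\sigma\sqrt{p/(n\delta)}$ for the star scale and $C\sigma\sqrt{p\log(en)/(n\delta)}$ for the tree scale.
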